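# Recommendation and Coordination: When Platforms Are Each Other's Outside Option

Claude

*Autonomous unpublished manuscript*

## Abstract

Anwar, Dhillon and Schoenebeck design a recommender that maximizes the enrichment of a user who is subject to temptation. They give an optimal rule under perfect information and a practical rule that summarizes the user's outside option by a surveyed mean. They propose better estimation and multiple platforms as next steps. We show that, in the worst case, these two goals conflict.

We study $N\ge2$ platforms that all serve the user and are each other's outside option. Their private catalogs are independent, are redrawn each round, and are each empty with probability at least some $q>0$. The only other activity is a fixed default. The benchmark is the optimal recommender for the pooled catalogs.

With perfect information, an equilibrium can attain an arbitrarily small fraction of the benchmark as $q\to0$, even with two platforms holding at most one item each. With the practical rule and an unbiased survey, the worst fraction is exactly $2\sqrt3-3\approx0.464$ for single-item catalogs, and is $\Theta(q)$ for arbitrary catalogs. With a survey that ignores selection bias, every equilibrium attains at least $1/2$, for arbitrary catalogs. No rule for non-communicating platforms guarantees a larger constant.

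## 1 Introduction

A person with a free half hour may receive suggestions from a video service, a news reader and a language tutor. She tends to take the most appealing one, which need not be the one she values most. Anwar, Dhillon and Schoenebeck [1] model this by giving each item an *enrichment* and a *temptation*. They prove that a locally greedy recommender maximizes consumed enrichment against a random outside option.

Suppose that every platform adopted their design. Two expectations are natural:

1. Platforms that all maximize the user's enrichment will jointly serve her well.
2. The more accurately each platform understands the outside option, the stronger the guarantee will be.

Both expectations fail when we judge a rule by its worst equilibrium. We determine what can be guaranteed in their place.

### 1.1 Outside Options

The outside option in [1] is exogenous, and the case of several platforms is left open. Recent work on competition studies providers whose objectives differ from the user's [2, 13]. Our platforms have no conflict of interest.

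**Our first contribution is a market version of the model of [1], with three features:**

1. **Private catalogs.** Each platform sees only its own items, drawn independently and afresh in each round.
2. **Endogenous outside options.** A platform's outside option is the user's favorite among the other recommendations, or a fixed default if there are none.
3. **Occasional absence.** Each platform has nothing to offer with probability at least $q>0$, which may be arbitrarily small.

The closest mathematical setting is delegation. Kleinberg and Kleinberg [9] use prophet inequalities [11, 12] to show that a threshold secures half of the best available value against a biased chooser. Hajiaghayi, Rezaei and Shin [8] obtain the same tight factor with several self-interested agents. In both results, a principal who knows the distributions sets the threshold. Our market has no principal, and its thresholds arise from the platforms' estimates of one another. Ezra, Feldman and Kupfer [6] study equilibria in a different prophet problem, in which agents compete for rewards.

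### 1.2 Optimizing Enrichment

A perfectly informed platform compares its item with the options that the item would actually displace. If a rival usually offers irresistible junk, a good item can win only when that junk is absent. In those rounds it may displace something better, so the platform withholds it. The rival then sees nothing worth making room for. Conditioning on being pivotal also causes abstention in the swing voter's curse [7].

**Our second contribution is to show that the optimal rule of [1] has no constant guarantee in a market.** For arbitrary catalogs, its worst equilibrium attains a fraction $\Theta(q^{N-1})$ of the benchmark. Good equilibria also exist, but best responses from natural starting points can lead to bad ones.

### 1.3 Learning from Data

The practical rule of [1] treats the outside option's enrichment as independent of its choice score, and obtains its mean from a survey. We consider two surveys. The *unbiased survey* measures the mean assumed in [1]: the value of what the user would have consumed without the platform. The *experience survey* measures what she did consume in the rounds she spent elsewhere, and so suffers from selection bias.

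**Our third contribution is a pair of tight prophet inequalities for the resulting equilibria.** The table shows the worst ratio of equilibrium enrichment to the benchmark, for each $N\ge2$.

| Rule | Single-item catalogs, over all $q>0$ | Arbitrary catalogs, for a given $q$ |
|---|---|---|
| Perfect information | $0$ | between $q^{N-1}/2$ and $q^{N-1}$ |
| Unbiased survey | $2\sqrt3-3$ | between $(2\sqrt3-3)q$ and $2q$ |
| Experience survey | $1/2$ | between $1/2$ and $1/(2-q^{N-1})$ |

The upper bounds in the last row apply to every rule for non-communicating platforms. We also show that giving any fixed positive weight to the perfectly informed score destroys the constant guarantees of both surveys.

The unbiased survey leads to a notion in the spirit of cursed equilibrium [5]. The experience survey resembles Esponda's behavioral equilibrium [3]; see [4] for a common framework. We borrow these modeling ideas, along with the standard division of a reward into a threshold and a surplus [10, 12]. To our knowledge, the equilibrium guarantees are new.

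## 2 Behavioral Model

There is one user and there are $N\ge2$ platforms. As in [1], an item $i$ has enrichment $u(i)$, temptation $v(i)$ and choice score
$$c(i)=\lambda u(i)+(1-\lambda)v(i).$$
For any fixed $\lambda<1$, every pair $(u,c)$ arises from some temptation, so we describe items by such pairs. The default activity is $(0,0)$. Catalogs list only items that the user would choose over the default and that are at least as enriching, so $u\ge0$ and $c>0$. Ties in choice score are broken by a fixed order. We write $i\succ i'$ if the user chooses $i$ over $i'$.

A round has two stages.

1. **Recommendation stage.** Platform $j$ privately draws a finite catalog $A_j$ from a distribution with finite support. It recommends one of these items or stays silent, possibly at random. Catalogs and random choices are independent across platforms.
2. **Consumption stage.** The user consumes her favorite recommended item, and its platform *wins*. If all platforms are silent, she takes the default.

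Recommending a set is equivalent to recommending the user's favorite item in it. Unlike [1], we redraw catalogs each round, so it suffices to study one round.

Throughout, $\Pr[A_j=\emptyset]\ge q$ for all $j$ and some $q\in(0,1)$. We say *$q$-market* when the value matters. A market is *single-item* if every catalog has at most one item. In examples, a catalog is empty with whatever probability is left unspecified, and unmentioned platforms always have empty catalogs.

Given the platforms' strategies, we use the following notation.

- $U$ is the consumed enrichment, and $V=\mathbb E U$.
- $o_j$ is the option the user would consume if $j$ were silent, and $V_{-j}=\mathbb E\,u(o_j)$.
- $p_j(i)=\Pr[i\succ o_j]$ is the probability that $j$ wins by recommending $i$.
- $x_j$ is the probability that $j$ recommends something, and $z_j=1-x_j\ge q$.
- $Z=\prod_j z_j$ and $Z_{-j}=Z/z_j$.

An item wins whenever the other platforms are silent, so $p_j(i)\ge Z_{-j}>0$.

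**Benchmark.** Let $M_j$ be the largest enrichment in $A_j$, with $M_j=0$ if $A_j$ is empty. Given all the catalogs, the recommender of [1] would offer the most enriching item and obtain
$$\mathrm{OPT}=\mathbb E\max_j M_j.$$

## 3 Recommender Design

A *rule* assigns each item a score, which depends on the strategies in use. Silence has score zero. A strategy profile is an *equilibrium* of the rule if each platform, for each of its catalogs, uses only actions of maximum score. The equilibrium is *strict* if these actions are unique.

The locally greedy rule of [1] maximizes the **informed score**
$$g_j(i)=\mathbb E\big[(u(i)-u(o_j))\,\mathbf 1\{i\succ o_j\}\big].$$
This is the true gain from recommending $i$. Informed equilibria are therefore the Bayes–Nash equilibria of the game in which every platform's payoff is $V$.

**Theorem 1.** *Fix $N\ge2$ and $\varepsilon>0$.*

*(a) Some single-item market, with $q$ depending on $\varepsilon$, has a strict informed equilibrium with $V/\mathrm{OPT}\le\varepsilon$.*

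*(b) For each $q\in(0,1)$, every informed equilibrium of a $q$-market has $V\ge\frac12q^{N-1}\mathrm{OPT}$. Some $q$-market has a strict informed equilibrium with $V/\mathrm{OPT}\le q^{N-1}+\varepsilon$.*

*(c) Some single-item market with identically distributed catalogs has the following property. Start with all platforms silent, or with all recommending whatever they hold. Let each best-respond once, in any order. The result is a strict informed equilibrium with $V/\mathrm{OPT}\le1/N+\varepsilon$.*

*Proof of (a).* Fix $H>2$ and a small $\delta>0$. Platform 1 holds $(\delta,3)$ with probability $1-2\delta$, and $(H,1)$ with probability $\delta$. Platform 2 holds $(1,2)$ with probability $1/2$.

Let platform 1 recommend whatever it holds, and let platform 2 stay silent. Platform 1 faces only the default, so both its items have positive score. The item of platform 2 would displace the default with probability $\delta$ and $(H,1)$ with probability $\delta$. Its score is thus $\delta(2-H)<0$. The profile is a strict equilibrium with $V\le\delta(1+H)$ and $\mathrm{OPT}\ge1/2$. Let $\delta\to0$. ∎

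For the example in (b), many slightly useful items block an enriching one, whose owner then recommends a tempting substitute. Part (c) uses a symmetric version of the example above. Appendix A gives both proofs.

**Remark.** A profile that maximizes $V$ is an informed equilibrium. By Theorem 2 below, it attains at least $\mathrm{OPT}/2$. Theorem 1 thus describes a failure to coordinate on a good equilibrium.

## 4 Model Estimation

### 4.1 Two Surveys

The estimation framework of [1] predicts enrichment $p_j(i)u(i)+(1-p_j(i))\tau_j$ from recommending $i$, where $\tau_j$ is the surveyed enrichment of the outside option. Maximizing this prediction amounts to maximizing the **survey score**
$$p_j(i)\,\big(u(i)-\tau_j\big).$$
We call $\tau_j$ the platform's *threshold*. While [1] fits a normal curve to $p_j$, we take $p_j$ to be exact. The distinction is immaterial in single-item markets, where only the sign of the score matters. The two surveys are
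$$\text{unbiased: }\ \tau_j=V_{-j},\qquad\quad\text{experience: }\ \tau_j=\mathbb E[U\mid j\text{ does not win}].$$

Both rules have equilibria. Profiles form a finite product of simplices, and scores are continuous in the profile because $\Pr[j\text{ does not win}]\ge q$. The correspondence of score-maximizing profiles therefore has a closed graph and nonempty convex values, so Kakutani's theorem applies.

Define the available surplus and the collected surplus of platform $j$ by
$$r_j=\mathbb E(M_j-\tau_j)^+,\qquad G_j=\mathbb E\big[(U-\tau_j)\mathbf 1\{j\text{ wins}\}\big].$$

**Lemma 1.** *Suppose that each platform $j$ maximizes its survey score for some $\tau_j\ge0$. Then it recommends only items with $u\ge\tau_j$, and*
$$G_j\ge Z_{-j}r_j,\qquad \mathrm{OPT}\le\max_j\tau_j+\sum_j r_j.$$

*Proof.* An item with $u<\tau_j$ has negative score, since $p_j>0$. By independence, $G_j$ is the expected score of the action that $j$ takes. Either silence or the most enriching item has score at least $Z_{-j}(M_j-\tau_j)^+$, which proves the first inequality. The second follows from $\max_jM_j\le\max_j\tau_j+\sum_j(M_j-\tau_j)^+$. ∎

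### 4.2 Equilibrium Guarantees

We begin with the experience survey, and allow its answers to be overstated.

**Theorem 2.** *In every market of Section 2, every experience-survey equilibrium has $V\ge\mathrm{OPT}/2$.*

*More generally, let $s_j=\mathbb E[U\mid j\text{ does not win}]$ and $\eta\ge0$. If each platform maximizes its survey score with a threshold $\tau_j\in[s_j,s_j+\eta]$, then $V\ge(\mathrm{OPT}-\eta)/2$.*

*Proof.* Let $w_j$ be the probability that $j$ wins. Then $\sum_jw_j=1-Z$ and $1-w_j\ge z_j$. Put
$$G_j'=\mathbb E\big[(U-s_j)\mathbf 1\{j\text{ wins}\}\big]\ \ge\ G_j\ \ge\ Z_{-j}r_j.$$
Splitting on whether $j$ wins gives
$$V=(1-w_j)s_j+w_js_j+G_j'=s_j+G_j'.$$
In particular $\tau_j\le V+\eta$. Splitting instead on which platform wins, and substituting $s_j=V-G_j'$, gives
$$V=\sum_j(w_js_j+G_j')=(1-Z)V+\sum_j(1-w_j)G_j'.$$
Hence
$$ZV\ \ge\ \sum_jz_jZ_{-j}r_j\ =\ Z\sum_jr_j.$$
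Since $Z>0$, we have $\sum_jr_j\le V$. Lemma 1 now yields $\mathrm{OPT}\le2V+\eta$. ∎

The selection bias is what gives $s_j\le V$. Under the unbiased survey a threshold can exceed $V$, because a platform may displace the best of its rivals' items. The next theorem bounds the resulting loss.

**Theorem 3.** *Let $\alpha=2\sqrt3-3$. Every unbiased-survey equilibrium of a single-item market has $V\ge\alpha\,\mathrm{OPT}$. Every unbiased-survey equilibrium of a $q$-market with arbitrary catalogs has $V\ge\alpha q\,\mathrm{OPT}$.*

*Proof sketch.* Each equation $\tau_k=V_{-k}$ limits the surplus of the platforms other than $k$. We add these constraints, weighting the $k$th by the probability that $k$ has the lowest threshold among the recommending platforms. Only one error term remains. It involves the probability $x$ that the platform with the highest threshold recommends. For single-item markets, the resulting ratio is at least $1/2$ when $x\ge1/2$, and at least
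$$\frac{1-x+x^2}{2-x}\ \ge\ \alpha$$
otherwise. Appendix B gives the full proof.

**Remark.** A platform with a large catalog can first discard everything except its most enriching item. If all platforms do so, the market becomes single-item and $\mathrm{OPT}$ is unchanged. The survey rule then recommends the remaining item if its enrichment exceeds $\tau_j$. This attains the constants $\alpha$ and $1/2$ without any estimate of temptation.

## 5 Evidence from Worst-Case Markets

Four examples limit how far these guarantees can be improved. The first is the classical tight example for prophet inequalities, adapted to our market.

**Theorem 4.** *Fix $N\ge2$ and $\varepsilon>0$. In (b) and (d), $q$ may depend on the other parameters.*

*(a) For each $q\in(0,1)$, there is a single-item $q$-market in which every strategy profile has $V/\mathrm{OPT}\le1/(2-q^{N-1})+\varepsilon$.*

*(b) Some single-item market has a strict unbiased-survey equilibrium with $V/\mathrm{OPT}\le2\sqrt3-3+\varepsilon$.*

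*(c) For each $q\in(0,1)$, some $q$-market with at most two items per catalog has a strict unbiased-survey equilibrium with $V/\mathrm{OPT}\le2q$.*

*(d) Fix $\beta\in(0,1]$. Score each item by $\beta$ times its informed score plus $1-\beta$ times its score under either survey. Some single-item market has a strict equilibrium of this rule with $V/\mathrm{OPT}\le\varepsilon$.*

*Proof.* In each part, $\delta>0$ is sufficiently small.

**(a)** Each of the first $N-1$ platforms holds $(1,2)$ with probability $1-q$. The last holds $(1/\delta,1)$ with probability $\delta$. Condition on the actions of the first $N-1$ platforms. If any of them recommends, then $U=1$. Otherwise the conditional mean of $U$ is at most $1$. Thus $V\le1$, whereas
$$\mathrm{OPT}=1+(1-\delta)(1-q^{N-1})\ \longrightarrow\ 2-q^{N-1}.$$

**(b)** Let $x=2-\sqrt3$ and $h=1-(1-2\delta)(x+\delta)$. Consider the following market and profile.

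| Platform | Item $(u,c)$ | Probability | Recommended |
|---|---|---|---|
| 1 | $(x+\delta,\,3)$ | $1-2\delta$ | yes |
| 1 | $(h/\delta,\,1)$ | $\delta$ | yes |
| 2 | $(1+\delta,\,2)$ | $x$ | yes |
| 2 | $(1-\delta,\,2)$ | $1-x-\delta$ | no |

The thresholds are $\tau_1=x(1+\delta)<x+\delta$ and $\tau_2=1$. The profile is therefore a strict equilibrium. As $\delta\to0$, we have $h\to1-x$ and
$$V=(1-2\delta)(x+\delta)+(1-x)h+2\delta x(1+\delta)\ \longrightarrow\ 1-x+x^2,$$
$$\mathrm{OPT}\ge h+(1-\delta)^3\ \longrightarrow\ 2-x.$$
The ratio of these limits is $(6-3\sqrt3)/\sqrt3=2\sqrt3-3$.

**(c)** Let $H=1/q-1/2$. With probability $\delta$, platform 1 holds both $(1,3)$ and $(H,1)$, and recommends the first. With probability $1-q$, platform 2 holds and recommends $(\delta+\delta^2,2)$.

We have $\tau_2=\delta$, so the item of platform 2 has positive score. Also $\tau_1\to0$ as $\delta\to0$, so the two scores of platform 1 tend to $1$ and $qH<1$. The profile is thus a strict equilibrium. It has $V\le(2-q)\delta$ and $\mathrm{OPT}\ge\delta H$, and $(2-q)/H=2q$.

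**(d)** Use the market and profile of Theorem 1(a), with $H=3/\beta$. Both surveys give $\tau_1=0$, so both items of platform 1 have positive score. The item of platform 2 would win with probability $2\delta$, so its survey score is at most $2\delta$. Its combined score is at most
$$\beta\delta(2-H)+2(1-\beta)\delta=-\delta.$$
The profile is again a strict equilibrium, and $V/\mathrm{OPT}\le2\delta(1+H)\to0$. ∎

## 6 Recommendation Design Philosophy

An informed platform asks whether its item improves on the options it would displace. A surveying platform asks whether its item meets the average quality the user finds elsewhere. The first question is the right one for a platform acting alone. The second imposes a standard on the market: a platform whose content falls below it withdraws, which lets less tempting content be consumed.

The independence assumption of [1] therefore does more than simplify estimation. It can be false in a market, yet acting on it excludes the worst equilibria. One platform can never lower $V$ by switching to the informed rule while the others keep their strategies. The constant guarantee is nevertheless lost when the informed rule is used throughout the market.

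The guarantees require every source of content to take part. A tempting activity that ignores the rule can break them. Appendix C gives an example, and a change to the score that restores the guarantees.

## 7 Conclusion and Future Work

We studied the recommenders of [1] in markets with independent, occasionally empty catalogs and a fixed default. The experience survey guarantees $1/2$ of the pooled optimum, the best possible constant. Removing its selection bias lowers the guarantee to exactly $2\sqrt3-3$ for single-item catalogs, and to $\Theta(q)$ in general. Perfect information lowers it to $0$ and $\Theta(q^{N-1})$, respectively.

Our positive results concern equilibria. We have not shown that platforms which repeatedly update their surveys converge, or that they attain the same guarantees on average. It is also open whether the factor $1/2$ survives when catalogs persist and are depleted by consumption.

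## A Proof of Theorem 1

Part (a) was proved in Section 3.

**Part (b): the guarantee.** Put $\theta=q^{N-1}$. Since $U=u(o_j)$ whenever $j$ does not win, the expected informed score of the action of $j$ is
$$V-V_{-j}=\mathbb E\big[(U-u(o_j))\mathbf 1\{j\text{ wins}\}\big]\le\mathbb E\big[U\,\mathbf 1\{j\text{ wins}\}\big].$$
In equilibrium this score is nonnegative, so $V_{-j}\le V$. Every item therefore satisfies
$$g_j(i)\ge p_j(i)u(i)-V_{-j}\ge\theta u(i)-V.$$
Comparing the equilibrium action with silence and with the most enriching item gives $V-V_{-j}\ge\mathbb E(\theta M_j-V)^+$. Consequently,
$$\theta\,\mathrm{OPT}\le V+\sum_j\mathbb E(\theta M_j-V)^+\le V+\sum_j\mathbb E\big[U\,\mathbf 1\{j\text{ wins}\}\big]=2V.$$

**Part (b): the example.** Take $0<\delta<1/N$ and $H=(1-N\delta)/\theta$. Each platform $j<N$ holds and recommends $(j\delta,j)$ with probability $1-q$. With probability $1-q$, platform $N$ holds both $(1,N)$ and $(H,1/2)$, and recommends the first.

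The item of a platform $j<N$ displaces only strictly less enriching options, so its score is positive. The first item of platform $N$ has score at least $1-(N-1)\delta$. Its second item wins only if all other platforms are silent, and so has score $\theta H=1-N\delta$. The profile is thus a strict equilibrium. Moreover,
$$\frac{V}{\mathrm{OPT}}\le\frac{1-q+N\delta}{(1-q)H}\ \longrightarrow\ \theta\qquad\text{as }\delta\to0.$$

**Part (c).** Take small $\gamma,\delta>0$ with $4N\delta<1$. Each platform holds

- *junk* $(4N\delta,3)$ with probability $1-\gamma-3\delta$;
- a *good item* $(1,2)$ with probability $\gamma$;
- a *gem* $(2,1)$ with probability $2\delta$;
- nothing with probability $\delta$.

Call a platform *open* if it recommends whatever it holds, and *selective* if it recommends exactly its gems. A gem displaces only the default or another gem, so its score is always positive. We consider two cases for the remaining items of a platform $j$.

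*Case 1: every other platform is silent or selective.* Then $V_{-j}\le4(N-1)\delta$. Junk and good items always win and have enrichment above $V_{-j}$. The unique best response is to be open.

*Case 2: some other platform $k$ is open.* Consider a junk or good item, with enrichment $u\le1$. Every option it can displace, apart from the default, has enrichment at least $u$. Let $y>0$ be the probability that all platforms other than $j$ and $k$ are silent. The outside option is the default with probability $\delta y$, and is a gem with probability at least $2\delta y$. The item's score is therefore at most
$$\delta yu+2\delta y(u-2)=\delta y(3u-4)<0.$$
The unique best response is to be selective.

From the all-silent profile, the first mover becomes open and the rest become selective. From the all-open profile, the first $N-1$ movers become selective and the last stays open. By the two cases, either outcome is a strict equilibrium.

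Junk contributes at most $4N\delta$ to $V$, gems at most $4N\delta$, and good items at most $\gamma$. Hence
$$\frac V{\mathrm{OPT}}\le\frac{\gamma+8N\delta}{1-(1-\gamma)^N}.$$
The right side tends to $1/N$ when we let $\delta\to0$ and then $\gamma\to0$. ∎

## B Proof of Theorem 3

Let $\kappa=1$ for a single-item market and $\kappa=q$ otherwise. We show that every unbiased-survey equilibrium satisfies $V\ge\alpha\kappa\,\mathrm{OPT}$.

Number the platforms so that $\tau_1\le\dots\le\tau_N$, and put $\rho_j=\kappa r_j$. By Lemma 1,
$$\kappa\,\mathrm{OPT}\le\tau_N+\sum_j\rho_j.\tag{1}$$

Let $R$ be the random set of platforms that recommend. For a set $S$ of platforms, let $\phi(S)=\min_{j\in S}\tau_j$, with $\phi(\emptyset)=0$. Lemma 1 gives $U\ge\phi(R)$. Define
$$L=\mathbb E\phi(R)+\sum_jZ_{-j}\rho_j,\qquad L_k=\mathbb E\phi(R\setminus\{k\})+\sum_{j\ne k}\frac{Z_{-j}}{z_k}\rho_j,$$
$$d_k=\tau_k-\mathbb E\phi(R\cup\{k\}).$$
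Note that $0\le d_k\le\tau_k-\tau_1$.

**Step 1: $\tau_k\ge L_k$ for every $k$.** Delete the recommendation of $k$. The winner $j$ among the remaining platforms, if there is one, supplies its threshold plus a nonnegative surplus. Its threshold is at least $\phi(R\setminus\{k\})$. Writing $G_j^{(k)}$ for the expected surplus that $j$ collects after the deletion, we obtain
$$\tau_k=V_{-k}\ge\mathbb E\phi(R\setminus\{k\})+\sum_{j\ne k}G_j^{(k)}.$$

In a single-item market, $j$ recommends every item with $u>\tau_j$. After the deletion, that item wins whenever all platforms other than $j$ and $k$ are silent. Thus $G_j^{(k)}\ge(Z_{-j}/z_k)r_j$.

With arbitrary catalogs, the deletion can only enlarge the event that $j$ wins. Since $z_k\ge q$,
$$G_j^{(k)}\ge G_j\ge Z_{-j}r_j\ge\frac{Z_{-j}}{z_k}\,qr_j.$$
In both cases $\tau_k\ge L_k$.

**Step 2: for every $k$,**
$$L\ \le\ \tau_k-x_kd_k+Z_{-k}\rho_k\ \le\ V.\tag{2}$$
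By independence,
$$\mathbb E\phi(R)=z_k\,\mathbb E\phi(R\setminus\{k\})+x_k(\tau_k-d_k).$$
It follows that $L=z_kL_k+x_k(\tau_k-d_k)+Z_{-k}\rho_k$. Step 1 now gives the left inequality.

For the right inequality, independence gives $\mathbb E[U\mathbf 1\{k\notin R\}]=z_kV_{-k}=z_k\tau_k$. The quantity $U-\phi(R)$ is always nonnegative, and is at least $U-\tau_k$ when $k$ wins. Therefore
$$\mathbb E\big[U\mathbf 1\{k\in R\}\big]\ge x_k(\tau_k-d_k)+G_k\ge x_k(\tau_k-d_k)+Z_{-k}\rho_k.$$
Adding the two contributions proves (2).

**Step 3: bounding the total surplus.** Let $a_k=x_k\prod_{i<k}z_i$ be the probability that $k$ is the smallest index in $R$. Then
$$\sum_ka_k=1-Z,\qquad\sum_ka_k\tau_k=\mathbb E\phi(R)=L-\sum_kZ_{-k}\rho_k.$$
Multiply the left inequality of (2) by $a_k$ and sum over $k$:
$$(1-Z)L\le L-\sum_k(1-a_k)Z_{-k}\rho_k-\sum_ka_kx_kd_k.$$
Since $1-a_k\ge z_k$, $d_k\ge0$ and $L\le V$, this implies
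$$Z\sum_k\rho_k+a_Nx_Nd_N\le ZV.$$
Write $x=x_N$ and $d=d_N$. We have $a_N=Zx/(1-x)$, so dividing by $Z>0$ gives
$$\sum_k\rho_k\le V-\frac{x^2d}{1-x}.$$
The right inequality of (2), with $k=N$, gives $\tau_N\le V+xd$. Substituting both bounds into (1),
$$\kappa\,\mathrm{OPT}\le2V+\frac{x(1-2x)}{1-x}\,d.\tag{3}$$

**Step 4: bounding the spread of the thresholds.** Let $y=\prod_{1<i<N}z_i>0$, with $y=1$ if $N=2$. If one of the platforms $2,\dots,N-1$ recommends, then $\phi(R\setminus\{1\})\ge\tau_1$. If none of them recommends but $N$ does, then $\phi(R\setminus\{1\})=\tau_N$. By Step 1,
$$\tau_1\ge\mathbb E\phi(R\setminus\{1\})\ge(1-y)\tau_1+yx\tau_N.$$
Hence $\tau_1\ge x\tau_N$. It follows that
$$d\le(1-x)\tau_N,\qquad V\ge\tau_N-xd\ge(1-x+x^2)\tau_N.\tag{4}$$

**Step 5: the constant.** If $x\ge1/2$, then (3) gives $\kappa\,\mathrm{OPT}\le2V$, which suffices because $\alpha<1/2$. Otherwise (3) and (4) give
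$$\kappa\,\mathrm{OPT}\le2V+x(1-2x)\tau_N\le\left(2+\frac{x(1-2x)}{1-x+x^2}\right)V=\frac{2-x}{1-x+x^2}\,V.$$
Finally, with $t=2-x$,
$$\frac{1-x+x^2}{2-x}=t+\frac3t-3\ge2\sqrt3-3=\alpha.\qquad∎$$

## C Robustness to Other Activities

**The unmodified survey rule can fail.** Suppose that, independently with probability $1/2$, an activity appears that has zero enrichment and beats every item. Take $0<\delta<\varepsilon<1$. Platforms 1 and 2 each hold $(\varepsilon,2)$ with probability $1-\delta$. Platform 3 holds $(1,1)$ with probability $1/2$.

If all three recommend whatever they hold, either survey gives $\tau_1,\tau_2\le(\varepsilon+\delta)/2<\varepsilon$ and $\tau_3\le\varepsilon<1$. This is a strict equilibrium with $V\le\varepsilon+\delta^2$, while a recommender with the pooled catalogs obtains at least $1/4$.

**A modified score restores the guarantees.** Replace the default by any finitely supported random activity $o_0$ that is independent of the platforms and unobserved by them. Define
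$$\hat u(i)=\mathbb E\big[(u(i)-u(o_0))\mathbf 1\{i\succ o_0\}\big],$$
which is the gain that the rule of [1] assigns to $i$ for a platform acting alone. Discard items with $\hat u(i)\le0$.

Let $I$ be the user's favorite recommended item, with $\hat u(I)=0$ if there is none. Expected enrichment equals $\mathbb E\,u(o_0)+\mathbb E\,\hat u(I)$. Now use $\hat u$ in place of $u$ in the scores and surveys, and say that a platform wins when it supplies $I$. The result is exactly a market of Section 2.

Theorems 2 and 3 therefore apply to the modified rule. They compare its gain over $\mathbb E\,u(o_0)$ with the gain of the optimal recommender of [1] on the pooled catalogs.
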